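# A Short Proof of Quadratic Bribery Resistance for Blockchain Alerting

Claude

*Autonomous unpublished manuscript*

## Abstract

Smart contracts depend on staked nodes to alert them to external events, and an adversary may pay those nodes to keep quiet. Mouallem, Breidenbach, Eyal, and Juels showed that a *simultaneous alerting game* makes this attack cost $\Theta(n^2)$ for $n$ rational nodes, which is asymptotically optimal. Their proof solves the nodes' mixed-strategy indifference conditions.

We prove their theorem by an accounting argument of a few lines. Whenever the attack succeeds, each node could have taken all the funds in the contract, and the bribes must make up for what the nodes gave up. The argument gives their exact threshold, $\lambda n(n-1)+cn$ for stake $\lambda$ and operator budget $c$, and it permits correlated strategies and outcome-dependent bribes. The same inequality gives the lower bounds for their lockstep protocol, their sequential protocol (with $c=0$), and their trusted-hardware protocol. The last holds up to a negligible term, with a random oracle and explicit freshness and timing conditions.

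## 1 Introduction

A smart contract cannot observe the world outside its blockchain, so it pays others to raise *alerts*. Anyone who profits from a missed alert may try to bribe them. The contract is therefore only as safe as their silence is expensive.

Mouallem et al. [1] formalize this as the *alerting problem*. In their simultaneous game, $n$ nodes each stake $\lambda$, and those who alert divide the stakes of those who do not. Their main result is that bribery is profitable exactly when the adversary's gain exceeds $\lambda n(n-1)$, and that no protocol beats this order of growth. The substantial part is the lower bound, which must hold even when nodes randomize.

In this work, we prove that bound without analyzing any equilibrium. Suppose the operator adds no funds, and let $Q$ be the probability that nobody alerts.

> A node that always alerts never loses, and it wins $\lambda(n-1)$ whenever the others are silent. So in equilibrium every node earns at least $\lambda(n-1)Q$ in expectation. The contract only moves tokens between nodes, so their earnings add up to the bribes. Hence the expected bribes are at least $\lambda n(n-1)Q$.

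We state the model (§3) and the upper bound (§4), and then prove the main theorem for an arbitrary operator budget (§5). We reuse its one inequality for the two protocols that realize the game (§6) and for the sequential protocol (§7). Table 1 lists the bounds.

| Mechanism | Assumptions | Bribery resistance |
|---|---|---|
| Simultaneous game | None beyond the model | $\lambda n(n-1)+cn$ |
| Lockstep | Exact write delay | $\lambda n(n-1)+cn$ |
| Trusted hardware | Listed in §6.2 | The same, up to a negligible term |
| Sequential | Bounded write delay, $c=0$ | $\lambda n(n-1)/2$ |

*Table 1: The mechanisms of [1] and their resistance in the sense of Definition 1.*

In summary, we contribute (1) a short proof of the main theorem of [1]; (2) its extension to correlated play and arbitrary nonnegative bribes; and (3) one derivation of the lower bounds for all three protocols.

## 2 Related Work

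The model, the simultaneous game, and the two protocols that realize it are due to Mouallem et al. [1], whose proof is the only earlier one we know. Assuming independent mixing, they compute a node's expected payoff from each action and equate the two. They solve for the bribe, estimate $\mathbb E[1/(1+Y)]$ for the number $Y$ of other alerters, and recombine the results using independence. They treat dominant strategies, conditional bribes, a positive operator budget, and the sequential game separately. We keep their comparison with a lone alerter's reward and replace these calculations by conservation of funds. Our Claim 1(a) and Theorem 1(b) are their arguments in shorter notation.

Playing monitors against each other is an older idea. Kofman and Lawarrée [2] deter collusion through a prisoner's dilemma between two supervisors. The Chainlink 2.0 whitepaper [3] proposes the sequential protocol and its quadratic bribery cost. Fox, Pai, and Resnick [4] observe that promising a tip $T$ to the sole includer of a transaction raises the cost of bribing $k$ concurrent proposers to $kT$. Saraf et al. [5] compute censorship costs in a mixed equilibrium among such proposers.

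Summing one fixed deviation per player is the pattern of Roughgarden's smoothness arguments [6], which extend to correlated play for the same reason ours does. We borrow this pattern, but our proofs invoke no result from these works.

## 3 Model

We describe the participants (§3.1) and the guarantee we seek (§3.2), following [1].

### 3.1 Participants and Payoffs

There are $n\ge2$ *nodes*, a *contract*, and an *adversary*. Each node stakes $\lambda>0$, and the operator adds $c\ge0$. The contract thus holds a *pot* of
$$P=n\lambda+c .$$

Play starts when an event warrants an alert and every node holds a proof of it. Each node can stay *silent*, and no alert is raised if all do. At the end, the contract gives node $i$ a *payout* $w_i\ge0$, which includes any returned stake. Payouts total at most $P$. If no alert is raised, every node just recovers its stake, so $w_i=\lambda$.

The adversary pays node $i$ an amount $b_i\ge0$, for a total of $B=\sum_i b_i$. The basic bribe is an *offer* $\beta_i$, paid if and only if node $i$ stays silent. Our lower bounds let $b_i$ depend arbitrarily on the execution. Node $i$ has utility $w_i-\lambda+b_i$. The adversary has utility $G-B$ if no alert is raised and $-B$ otherwise, where $G>0$ is her *gain*.

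All parties may randomize and may see private, correlated signals. We draw all of this randomness in advance and call it the *coins*. Given the adversary's strategy, the nodes are in *equilibrium* if none can raise its expected utility by changing only its own strategy. This includes every pure or mixed Nash equilibrium for a fixed vector of offers.

### 3.2 Bribery Resistance

Let $Q$ be the probability that no alert is raised.

**Definition 1 (Bribery resistance).** A protocol is *$\sigma$-bribery resistant* if $\mathbb E[B]\ge\sigma Q$ for every adversary strategy and every equilibrium of the nodes.

This is the inequality established in [1, Claim 4]. It implies that an adversary with a budget below $\sigma$ cannot be sure to succeed. It also bounds her expected utility by $(G-\sigma)Q$, so offering nothing is optimal whenever $G\le\sigma$.

## 4 Maximum Bribery Resistance

No node can receive more than the pot, and this caps the price of its silence. Define
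$$\sigma^\ast=n(P-\lambda)=\lambda n(n-1)+cn .$$

**Claim 1 (Upper bound).** *In any protocol:*

*(a) an offer above $P$ makes silence a node's best choice whatever the others do, so any budget above $nP=\lambda n^2+cn$ suppresses the alert;*

*(b) offers of $P-\lambda$ make universal silence an equilibrium, so the protocol is not $\sigma$-bribery resistant for any $\sigma>\sigma^\ast$.*

*Proof.* A node that is not silent gets no bribe and collects at most $P$. A silent node collects at least $\beta_i$, which gives (a). It collects $\lambda+\beta_i$ if all are silent, which gives (b). ∎

## 5 Simultaneous Alerting Game

We recall the game (§5.1) and show that it attains $\sigma^\ast$ (§5.2).

### 5.1 Game Definition

The adversary makes her offers. The nodes then simultaneously choose $\mathsf{Alert}$ or $\mathsf{NoAlert}$ (silence). The set $F$ of alerters, if nonempty, splits the pot:
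$$
w_i=\begin{cases}
P/|F|, & i\in F,\\
0, & i\notin F,\ F\neq\emptyset,\\
\lambda, & F=\emptyset .
\end{cases}\tag{1}
$$
These are the payoffs of [1], since an alerter's net reward is $P/|F|-\lambda=(\lambda(n-|F|)+c)/|F|$.

### 5.2 Equilibrium Analysis

**Theorem 1 (Main theorem).** *In the simultaneous alerting game:*

*(a) every equilibrium, against any adversary strategy, satisfies $\mathbb E[B]\ge\sigma^\ast Q$, so offering nothing is optimal if $G\le\sigma^\ast$;*

*(b) an offer $\beta_i>P-\lambda$ makes $\mathsf{NoAlert}$ strictly dominant, so the adversary can suppress the alert at a profit if $G>\sigma^\ast$.*

*Proof.* (a) Let $w_i'$ be the payout node $i$ would get, on the same coins, if it alone switched to always alerting. The switch is not profitable and bribes are nonnegative, so $\mathbb E[w_i+b_i]\ge\mathbb E[w_i']$. Summing over the nodes gives
$$
\mathbb E[B]\;\ge\;\mathbb E\Big[\sum_i w_i'-\sum_i w_i\Big].\tag{2}
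$$
When nobody alerts, every $w_i'$ is $P$ and every $w_i$ is $\lambda$, so the bracket equals $\sigma^\ast$. Otherwise the bracket is nonnegative, because every $w_i'$ is at least $P/n$ and the $w_i$ total $P$. Hence $\mathbb E[B]\ge\sigma^\ast Q$.

(b) If no other node alerts, silence collects $\lambda+\beta_i>P$, and alerting collects $P$. If another node alerts, silence collects $\beta_i>P-\lambda\ge P/2$, and alerting collects at most $P/2$. When $G>\sigma^\ast$, the adversary offers every node an amount strictly between $P-\lambda$ and $G/n$. ∎

With Claim 1, this proves the main result of [1]: the game has bribery resistance $\Theta(n^2)$, and this is optimal. Under Definition 1, even the exact value $\sigma^\ast$ is optimal.

Inequality (2) used nothing about the game. It holds in every protocol and for any choice of one deviation per node.

**Note 1 (Why the guarantee involves $Q$).** Consider a common offer strictly between $P/n$ and $P-\lambda$, and let each other node be silent independently with probability $q$. The expected payout a node adds by alerting moves continuously from $P/n$ at $q=0$ to $P-\lambda$ at $q=1$. It therefore equals the offer at some $q\in(0,1)$, which gives an equilibrium with $Q>0$. So one cannot promise an alert with certainty against every budget below $\sigma^\ast$, as a literal reading of [1, Definition 2] would require.

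## 6 Realizing the Simultaneous Game

A protocol *implements* the game if each node can take either action, its choice does not affect the others' choices, and payouts follow (1). We check this for the two protocols of [1] and bound the cost of bribery in each.

### 6.1 Lockstep Alerting Protocol

Time proceeds in steps, and a message is seen only after the step in which it is sent. Every transaction is written exactly $\Delta$ steps after it is sent. The contract lets $F$ be the nodes whose valid alerts are written at time $t_0+\Delta$, for a designated step $t_0$, and pays according to (1).

**Theorem 2.** *With an exact write delay, the lockstep protocol implements the simultaneous game and is $\sigma^\ast$-bribery resistant.*

*Proof.* A node is in $F$ exactly when it sends a valid alert in step $t_0$, which it is free to do. The others act in that step on earlier messages only, so its choice does not affect theirs. Now let node $i$ deviate by behaving as before until $t_0$ and then alerting. Its payout is the $w_i'$ of Theorem 1(a), and that proof applies unchanged. ∎

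### 6.2 Hardware-Based Alerting Protocol

This protocol needs only a bounded write delay. Each node has a trusted execution environment (TEE), and a round has two phases.

* **Commit.** This phase spans $N$ blocks. A node *seals* its action in its TEE, together with the hash of its proof if it alerts. The TEE returns a *handle*, which is the hash of this message and a secret random nonce. The contract records at most one handle per node.
* **Reveal.** The TEE releases the nonce and an attestation only upon a proof of publication [7] showing that $N$ blocks follow the handle on the chain. The node posts this opening to the contract.

Payouts follow (1), where $F$ is the set of nodes that validly reveal $\mathsf{Alert}$. An alert is raised unless all $n$ nodes validly reveal $\mathsf{NoAlert}$.

As in [1], parties run in polynomial time, the chain cannot be forked, and each TEE is secure and accessible only to its owner. We model the hash as a random oracle. We also spell out two conditions.

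* **Freshness.** A reveal is valid only for a handle that the node's own TEE created in the current round.
* **Timing.** The commit phase is long enough to write a transaction. The reveal phase lasts $N$ blocks plus the time to write a transaction.

The analysis in [1] relies on both, although its specification is looser. It does not bind handles to a round, which would allow reuse of an opened handle. Its reveal phase need only exceed the commit phase, which may leave too little time to post an opening.

**Theorem 3.** *Under these assumptions, and up to negligible error, the hardware-based protocol implements the simultaneous game for nodes that commit and reveal on time. Every equilibrium, whether or not nodes do so, satisfies $\mathbb E[B]\ge\sigma^\ast Q-\mathrm{negl}$.*

*Proof.* A handle created in this round cannot be published before the round starts, so its nonce stays in the TEE throughout the commit phase. Except with negligible probability, no nonce is guessed or repeated, no hash collision is found, and no attestation is forged. We may therefore treat handles as random strings, drawn with the coins, that are independent of the sealed messages during this phase and open only to them. Payouts lie in $[0,P]$, so this changes their expectations negligibly.

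What a node seals thus has no effect on anyone else's commitment. By Timing, each node can commit and reveal either action. This proves the first statement.

For the second, let node $i$ deviate as follows. It runs its strategy through the commit phase but seals a valid $\mathsf{Alert}$ in place of every message, and then reveals if it can. Let $K$ be the set of nodes whose recorded handles satisfy Freshness. This set is the same in the original execution and in each deviating one, and only its members can belong to $F$.

If the original execution raises no alert, then $K$ contains every node and all original commitments are to $\mathsf{NoAlert}$. So every $w_i'$ is $P$, and the bracket in (2) equals $\sigma^\ast$. Otherwise the bracket is nonnegative: either $K$ is nonempty and each member has $w_i'\ge P/|K|$, or $K$ is empty and every $w_i$ and $w_i'$ is $\lambda$. Inequality (2) gives the bound. ∎

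## 7 Sequential Alerting Protocol

The sequential protocol [1, 3] takes $c=0$ and gives each node its own time slot, long enough to write a transaction. Number the nodes by slot. In slot $s$, the adversary makes node $s$ an offer, and the node alerts or stays silent. The first alert ends the game. If it comes from node $s$, that node receives $s\lambda$, earlier nodes receive nothing, and later nodes recover their stakes.

**Theorem 4.** *Let $\tau=\lambda n(n-1)/2$. The sequential protocol is $\tau$-bribery resistant. If $G>\tau$ and past play is observed, a subgame-perfect equilibrium exists, and in every such equilibrium the adversary suppresses the alert at cost $\tau$.*

*Proof.* Let node $s$ deviate by alerting whenever its slot is reached. It never loses its stake, so $w_s'\ge\lambda$. If nobody alerts in the original execution, then $w_s'=s\lambda$. The original payouts always total $n\lambda$, so (2) gives
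$$\mathbb E[B]\ge Q\sum_{s=1}^n(s-1)\lambda=\tau Q .$$

For the second statement, we argue backward from the last slot. Suppose that after slot $s$ every node $j$ is paid $(j-1)\lambda$ and stays silent. Then node $s$ keeps its stake if silent, so it accepts offers above $(s-1)\lambda$ and rejects offers below it.

Let $V=G-\sum_{j\ge s}(j-1)\lambda$, which is positive. Ignoring past payments, the adversary gets $0$ from a rejection and at most $V$ from an acceptance. Offers just above $(s-1)\lambda$ give her arbitrarily close to $V$. Her equilibrium payoff is therefore $V$, which forces the offer $(s-1)\lambda$ and its acceptance. Conversely, this offer, with the node accepting when indifferent, is an equilibrium of slot $s$. ∎

**Note 2 (Delaying an alert).** If the first $m<n$ slots pass in silence, then $w_s'=s\lambda$ for all $s\le m+1$. By (2), causing this delay with probability $p$ costs at least $p\lambda m(m+1)/2$ in expectation.

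## 8 Conclusion

Quadratic bribery resistance follows from comparing what the nodes could each claim with what the contract pays them together. When the attack succeeds, each of the $n$ nodes has passed up a pot of size $\Theta(n)$, and only the adversary can compensate them. This comparison yields the exact threshold of the simultaneous game and, under their respective assumptions, the lower bounds for all three protocols.
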